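# Tight Error Bounds for Continuous-Time Distributed Stochastic Gradient Descent with a Common Objective and State-Dependent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the continuous-time distributed stochastic gradient algorithm of Sun, Lu and Yu can gain from additional agents when the weights of its balanced, uniformly strongly connected graph may react to the states. The $n$ agents share one smooth convex objective with bounded gradient and have independent Brownian noises. With normalized problem constants and the best deterministic non-increasing step size, the worst-case expected error of an agent at time $T$ is, up to absolute constants,

$$
\frac1{\sqrt{nT}}+\min\left\{\Big(\frac nT\Big)^{2/3},\ \sqrt{\frac{\ln(2+n/\sqrt T)}{T}},\ 1\right\}.
$$

The best order is $T^{-4/7}$, reached with about $T^{1/7}$ agents. As $T$ and $n/\sqrt T$ grow, an agent can do worse than it would alone by an unbounded factor. This is impossible when the weights are fixed in advance. The lower bounds need only symmetric weights on a fixed tree, switching between two arbitrarily close values, with constants that depend on their difference. Such edges turn zero-mean noise into a systematic drift.

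## I. Introduction

In distributed stochastic optimization, agents combine noisy gradient steps with local averaging. One reason to cooperate is that averaging cancels independent noise. This benefit is easiest to isolate when all agents have the same objective.

For discrete-time algorithms, the benefit has been quantified in several ways. For identical convex objectives and random mixing matrices with consensus parameter $p$, the analysis in [2] bounds the error of a time average by order $(nT)^{-1/2}+(pT^2)^{-1/3}+(pT)^{-1}$. On a path or a ring, the middle term is $(n/T)^{2/3}$. For fixed graphs, bounds based on the spectral gap are known to be pessimistic. In [3], cooperation is shown to help even on infinite graphs. In [4], the inverse gap in the noise term is replaced by an average over the spectrum, which on a ring has order $n$ instead of $n^2$.

In continuous time, noise reduction by coupling is studied in [5], [6]. Sun, Lu and Yu [1] consider Brownian gradient noise and time-varying balanced digraphs. They bound the expected error of every agent at time $T$ by $\mathcal O(T^{-1/4}\sqrt{\ln T})$, with constants depending on the network.

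The proof in [1] places the transition matrix of the graph inside an Itô integral, so it treats the weights as given in advance. For the vehicles that motivate the model, however, link strengths can depend on the states. Convergence under state-dependent communication has been studied, for example in [7]. We know of no matching bounds for its effect on gradient noise. A balanced graph preserves the network average, so one might expect this effect to be harmless.

In this paper, we show that it is not, and we find the resulting error up to constants for all network sizes and horizons.

- For $T^{1/7}\le n\le T^{1/4}$, state dependence makes the term $(n/T)^{2/3}$ unavoidable. The upper bound in this range has the form found in [2]. The matching lower bound is new.
- For $n\gg\sqrt T$, a network can steer the noise of many agents toward a single one. We construct such a network and prove that no admissible graph does more harm, up to a constant.

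These results concern the algorithm of [1] with a common objective. The upper bounds use step sizes tuned to $n$ and $T$. The lower bounds cover all deterministic non-increasing step sizes, including those of [1].

Several ingredients come from earlier work. Rectification of noise is a classical idea in physics [8], [9]. Noise-induced bias is used to prove lower bounds for local SGD in [10]. Lemma 1 adapts the sorting argument of [11] and Nash's method [12]. Linearly decaying steps and the associated change of variables follow [13], [14]. Last-iterate tail bounds for a single agent appear in [15].

Section II collects preliminaries and Section III states the problem. Section IV contains the theorems and their proofs. Section V solves an example in closed form, Section VI concludes, and Section VII proves the lemmas.

## II. Preliminaries

### A. Mathematical preliminaries

For $x=\mathrm{col}(x_1,\dots,x_n)$ with $x_i\in\mathbb R^m$, write $\bar x=\frac1n\sum_i x_i$ and $x^\perp=\mathrm{col}(x_i-\bar x)$. Matrices of size $n\times n$ act on such vectors blockwise. Norms are Euclidean. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

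The process $(B_1,\dots,B_n)$ is a standard $n$-dimensional Brownian motion for a filtration $\{\mathcal F_t\}$. All random coefficients are progressively measurable.

Our examples use the function

$$
\rho(s)=\begin{cases}(3+6s^2-s^4)/8,&|s|\le1,\\ |s|,&|s|\ge1.\end{cases}
$$

It is convex and $C^2$, and it satisfies

$$
|\rho'|\le1,\qquad \rho''\le\tfrac32,\qquad \rho(s)\ge|s|,\qquad \rho(s)-\rho(0)\ge\tfrac58\min\{1,s^2\}.\tag{1}
$$

### B. Graph theory

Agent $i$ gives weight $a_{ij}(t)\ge0$ to agent $j$, and $L(t)$ is the corresponding Laplacian. The weights may be random, and in particular may depend on past and present states. They are bounded by some constant, which enters none of our upper bounds. We impose the graph condition of [1] on each sample path, with $\delta=T_c=1$.

**Assumption 1.** For all $i$ and $t$, $\sum_j a_{ij}(t)=\sum_j a_{ji}(t)$. The edges satisfying $\int_t^{t+1}a_{ij}(s)ds\ge1$ for all $t\ge0$ form a strongly connected digraph.

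For every differentiable convex $\Psi$, balance gives

$$
\sum_i\langle\nabla\Psi(x_i),-[L(t)x]_i\rangle\le\sum_{i,j}a_{ij}(t)\big(\Psi(x_j)-\Psi(x_i)\big)=0.\tag{2}
$$

It also gives

$$
\mathcal D_t(x):=2\langle x,L(t)x\rangle=\sum_{i,j}a_{ij}(t)\|x_i-x_j\|^2.
$$

Let $\Phi(t,s)$ be the transition matrix of $\dot\chi=-L(t)\chi$. It is doubly stochastic.

**Lemma 1.** Under Assumption 1, on each sample path, for all $x$ and $t>s\ge0$,

$$
\|x^\perp\|^2\le n^2\int_s^{s+1}\mathcal D_r\big(\Phi(r,s)x\big)\,dr,\tag{3}
$$

$$
[\Phi(t,s)]_{ij}\le\frac1n+\frac{4\sqrt2}{\sqrt{t-s}}.\tag{4}
$$

*Proof.* See Appendix A.

The lower bounds use one kind of state dependence. Fix $\varepsilon\in(0,1]$, and let $u_j$ be the first coordinate of $x_j$.

**Definition 1.** Give an undirected edge $e=\{j,k\}$ an orientation $j\to k$, and put $d_e=u_j-u_k$. The edge is a *rectifier* if $a_{jk}=a_{kj}=1+2\varepsilon$ when $d_e>0$, and $a_{jk}=a_{kj}=1$ otherwise. The orientation may be a deterministic function of time.

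A connected graph of rectifiers satisfies Assumption 1. A rectifier adds $(1+\varepsilon)d_e+\varepsilon|d_e|$ to the drift of $u_k$ and subtracts the same amount from that of $u_j$. This amount is a $3$-Lipschitz function of $d_e$.

Let $L_0$ be the Laplacian of the same graph with unit weights, and let $h\in\mathbb R^n$. If each edge points toward the larger value of $h$, with ties broken by a fixed rule, then

$$
-\langle h,L(t)u\rangle=-(1+\varepsilon)\langle L_0h,u\rangle+\varepsilon\sum_{e=\{j,k\}}|h_j-h_k|\,|d_e|.\tag{5}
$$

## III. Problem Formulation

The agents minimize a common function $F:\mathbb R^m\to\mathbb R$ by the algorithm of [1]:

$$
dx_i=\sum_{j=1}^n a_{ij}(t)(x_j-x_i)\,dt-\eta_t\big(\nabla F(x_i)\,dt+g_i(t)\,dB_i\big).\tag{6}
$$

A *step size* is a deterministic non-increasing function $\eta:[0,T]\to[0,\infty)$.

**Assumption 2.** $F$ is convex and $C^2$. Its gradient is $3$-Lipschitz and has norm at most $3$. It has a minimizer $x^*$, and the deterministic initial states satisfy $\|x_i(0)-x^*\|\le1$.

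**Assumption 3.** $\|g_i(t)\|\le1$ for all $i$ and $t$.

An *instance* consists of a dimension $m$, data satisfying Assumptions 1–3, and a solution of (6) on some filtered probability space. Put $F^*=F(x^*)$ and $e_i=\mathbb E[F(x_i(T))-F^*]$. We study

$$
\mathcal R(n,T)=\inf_\eta\ \sup_{\text{instances}}\ \max_i e_i,
\qquad
\overline{\mathcal R}(n,T)=\inf_\eta\ \sup_{\text{instances}}\ \frac1n\sum_i e_i .
$$

**Remark 1.** In the notation of [1], we take $f_i=F$, $M=L=3$ and $K=1$, and divide the global error by $n$. Different local objectives would add a second source of disagreement, which our upper bounds do not cover.

## IV. Main Results

**Theorem 1.** Under Assumptions 1–3, for all $n\ge1$ and $T\ge2$,

$$
\mathcal R(n,T)\asymp\frac1{\sqrt{nT}}+\min\left\{\Big(\frac nT\Big)^{2/3},\sqrt{\frac{\ln(2+n/\sqrt T)}T},1\right\},\tag{7}
$$

$$
\overline{\mathcal R}(n,T)\asymp\frac1{\sqrt{nT}}+\min\left\{\Big(\frac nT\Big)^{2/3},\frac1{\sqrt T}\right\}.\tag{8}
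$$

For each $\varepsilon\in(0,1]$, the lower bounds hold, with constants depending only on $\varepsilon$, for instances of the following form. The dimension is at most two, the initial states are equal, and the intensities are deterministic. The graph is a fixed tree of maximum degree at most three, and at each time its edges are rectifiers or have unit weight.

Thus there are four regimes.

| Number of agents | Order of $\mathcal R(n,T)$ | Effect of cooperation |
|---|---|---|
| $n\le T^{1/7}$ | $(nT)^{-1/2}$ | full speedup |
| $T^{1/7}\le n\le T^{1/4}$ | $(n/T)^{2/3}$ | the gain shrinks as $n$ grows |
| $T^{1/4}\le n\le T^{1/2}$ | $T^{-1/2}$ | no gain |
| $n\ge T^{1/2}$ | $\min\{1,\sqrt{\ln(2+n/\sqrt T)/T}\}$ | a growing loss |

In the last regime, a single instance defeats all step sizes, and state dependence is essential.

**Theorem 2.** Let $T\ge2$.

1. Let $\varepsilon\in(0,1]$, let $b\ge1$ be an integer, and let $n\ge b\,2^{3+32T/b^2}$. There are a scalar objective and a tree of rectifiers of maximum degree at most three, with $x^*=0$, $x_i(0)=1$ and $g_i\equiv1$, such that for every step size the root $o$ satisfies
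$$
\mathbb E[x_o(T)]\ge1,\qquad e_o\ge F(1)-F^*=\frac{\varepsilon}{320\,b}.
$$
2. There is a step size depending only on $T$ for which $\max_i e_i\le\sqrt{2/T}$ in every instance with deterministic weights, for every $n\ge1$.

The hard instances vary with $n$ and $T$, so they do not conflict with the asymptotic convergence proved in [1].

We need three more lemmas. The first supplies the upper bounds.

**Lemma 2.** Let $\tau=T/2$, $\gamma>0$ and $\eta_t=\gamma(1-t/\tau)_+$. Put $\mathcal E_j=F(x_j(\tau))-F^*$. Under Assumptions 1–3,

$$
\frac1n\sum_j\mathbb E\,e^{\mathcal E_j/(2\gamma)}\le\sqrt2\,e^{1/(2\gamma^2\tau)},\tag{9}
$$

$$
\frac1n\sum_j\mathbb E\,\mathcal E_j\le\frac1{\gamma\tau}+\frac\gamma n+24n^2\Big(\frac1\tau+19\gamma^2\Big).\tag{10}
$$

If the weights are deterministic, then also $\max_i e_i\le\frac1{2\gamma\tau}+\frac\gamma2$.

*Proof.* See Appendix B.

The next lemma says that noise keeps neighbors apart, so the last term of (5) cannot vanish.

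**Lemma 3.** Consider a graph of maximum degree at most three, a bounded interval $J$ of length at least one, and a step size $\eta$ on $J$. Suppose that

$$
du_j=R_j(t,u)\,dt-\eta_t(v_j\,dt+dB_j),\qquad |v_j|\le1,
$$

where $R$ is deterministic, $R(t,0)=0$, and

$$
|R_j(t,u)-R_j(t,u')|\le3\sum_{k\sim j}\big(|u_j-u'_j|+|u_k-u'_k|\big).
$$

Then

$$
\int_J\min_e\mathbb E|d_e(t)|\,dt\ge\frac1{50}\int_J\eta_t\,dt.
$$

*Proof.* See Appendix C.

For the two middle regimes, we convert disagreement in one coordinate into a lasting error in another. For $x=(u,y)\in\mathbb R^2$ and $0<\alpha\le1$, let

$$
F(u,y)=\rho\big(\sqrt{u^2+y^2}\big)-y+\alpha\rho(y-1).\tag{11}
$$

By (1), this function meets Assumption 2 with $x^*=(0,1)$.

We have $\partial_yF\le0$ whenever $y\le1$. Applying (2) to $(1-y)_+^2$ shows that the inequalities $y_j\ge1$ persist if they hold initially and the noise acts only on $u$. In that case

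$$
v_j:=\partial_uF(x_j)=\frac{u_j}{\|x_j\|},\qquad 1-\frac{y_j}{\|x_j\|}=1-\sqrt{1-v_j^2}\ge\frac{v_j^2}2 .
$$

Define $Y=\frac1n\sum_j\mathbb Ey_j$ and $V=(\frac1n\sum_j\mathbb Ev_j^2)^{1/2}$. Balance, Jensen's inequality and (1) give

$$
\dot Y\ge\eta_t\big(\tfrac12V^2-\alpha\big),\qquad
\frac1n\sum_i e_i\ge\frac{5\alpha}8\min\{1,(Y(T)-1)^2\}.\tag{12}
$$

Finally, set $\bar\gamma=(\varepsilon/300)^2$ and $S(\gamma)=\max\{(n\gamma)^{-2},\gamma^{-1}\}$.

**Lemma 4.** Let $n\ge2$, let $F$ be given by (11), and let $J$ be an interval satisfying one of the following conditions:

- (a) $\gamma\le\eta_t\le2\gamma$ on $J$ and $\int_J\eta_t\,dt=S(\gamma)$, for some $\gamma\in[n^{-3},\bar\gamma]$;
- (b) $\eta_t\ge\bar\gamma$ on $J$ and $\int_J\eta_t\,dt=1$.

Suppose all agents are at $x^*$ when $J$ begins. Then there are a path of rectifiers or unit edges, and deterministic intensities of norm at most one acting only on $u$, for which

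$$
\int_J\eta_tV^2\,dt\ge c_0 .
$$

Here $c_0\in(0,1]$ depends only on $\varepsilon$.

*Proof.* See Appendix D.

**Proof of Theorem 2.** Part 2 is the last assertion of Lemma 2 with $\gamma=\tau^{-1/2}$.

For part 1, take a complete binary tree of height $H=1+\lceil32T/b^2\rceil$ and replace each edge by a segment of $b$ edges. This uses at most $b2^{H+1}\le n$ vertices. Attach any remaining vertices as a path below one leaf. Define the probability vectors

$$
\pi(t)=e^{-(1+\varepsilon)(T-t)L_0}\,\mathbf 1_{\{o\}},\qquad 0\le t\le T.
$$

We first show that

$$
\sum_{e=\{j,k\}}|\pi_j(t)-\pi_k(t)|\ge\frac1{4b}.\tag{13}
$$

Label the $l$-th edge from the top of each segment by

$$
\theta_e=\begin{cases}
l/b,&\text{in generation }1,\\
(b+l)/(2b),&\text{in generations }2,\dots,H-1,\\
(b+1-l)/(2b),&\text{in generation }H.
\end{cases}
$$

Label the attached path by zero. All labels lie in $[0,1]$.

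Let $\Theta_j$ be the sum of the labels from $o$ to $j$. Then $-[L_0\Theta]_j$ is the sum of the labels just below $j$ minus the label just above $j$. If $A$ is the set of vertices of depth less than $(H-1)b$, this gives

$$
\frac1{2b}\le-[L_0\Theta]_j\le\frac2b\quad(j\in A),\qquad
-\frac1{2b}\le-[L_0\Theta]_j\le0\quad(j\notin A).
$$

Since $\Theta_o=0$, the upper bounds imply $\langle\pi(t),\Theta\rangle\le(1+\varepsilon)2T/b\le4T/b$. Also $\Theta_j\ge(H-1)b/2$ outside $A$. By Markov's inequality, the mass of $\pi(t)$ outside $A$ is at most $8T/((H-1)b^2)\le1/4$. Therefore

$$
\sum_{e=\{j,k\}}|\pi_j-\pi_k|\ge-\langle\pi,L_0\Theta\rangle\ge\frac1{2b}\Big(\frac34-\frac14\Big),
$$

which is (13).

At time $t$, orient every rectifier toward the larger value of $\pi(t)$. Take $F=\alpha\rho$ with $\alpha=\varepsilon/(200b)$. Neither choice involves $\eta$. The drift of (6) is Lipschitz in the state, so there is a unique strong solution.

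Since $\dot\pi=(1+\varepsilon)L_0\pi$, equations (5) and (13) give

$$
\frac d{dt}\langle\pi,\mathbb Ex\rangle\ge\frac\varepsilon{4b}\min_e\mathbb E|d_e|-\alpha\eta_t .
$$

Integrating and applying Lemma 3,

$$
\mathbb Ex_o(T)\ge1+\Big(\frac\varepsilon{200b}-\alpha\Big)\int_0^T\eta_t\,dt=1 .
$$

Jensen's inequality now gives $e_o\ge F(1)-F^*=5\alpha/8=\varepsilon/(320b)$. ∎

**Proof of Theorem 1.**

*Step 1: upper bounds.* Use the step size of Lemma 2. Then $x(T)=\Phi(T,\tau)x(\tau)$, and by (4) every entry of $\Phi(T,\tau)$ is at most $N/n$, where $N=1+8n/\sqrt T$. Convexity gives, on each sample path,

$$
F(x_i(T))-F^*\le\frac Nn\sum_j\mathcal E_j,\qquad
e^{(F(x_i(T))-F^*)/(2\gamma)}\le\frac Nn\sum_j e^{\mathcal E_j/(2\gamma)}.
$$

By double stochasticity, the averages over $i$ of the left sides satisfy these bounds with $N$ replaced by $1$.

Suppose $n\le T^{1/4}$. Then $N\le9$ and $n^2/T\le(n/T)^{2/3}\le T^{-1/2}$. Taking $\gamma=\min\{\sqrt{n/T},(n^2T)^{-1/3}\}$ in (10) gives

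$$
\max_i e_i=\mathcal O\big((nT)^{-1/2}+(n/T)^{2/3}\big),
$$

as required in both (7) and (8).

Suppose $n\ge T^{1/4}$. In this range, deleting $(n/T)^{2/3}$ from either minimum changes it by at most a constant factor. By (9) and Jensen's inequality,

$$
\max_i e_i\le\frac1{\gamma\tau}+2\gamma\ln(\sqrt2N),\qquad
\frac1n\sum_i e_i\le\frac1{\gamma\tau}+\gamma\ln2 .
$$

Optimize each bound over $\gamma$. Together with the bound $e_i\le3$ for $\eta\equiv0$, this proves the upper bounds in (7) and (8).

*Step 2: the lower bound $(nT)^{-1/2}$.* This is the standard two-point argument. Take a path with unit weights, $x_i(0)=0$, $g_i=1$, and

$$
F_\pm(x)=\alpha\rho(x\mp1),\qquad \alpha=\frac1{2\sqrt{nT}} .
$$

By Girsanov's theorem, the relative entropy between the two laws of the trajectory is at most $\frac12nT(2\alpha)^2=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence

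$$
\mathbb P_+(x_i(T)\le0)+\mathbb P_-(x_i(T)>0)\ge\tfrac12
$$

for every $i$. By (1), one of the two instances has average error at least $5\alpha/32$. This proves the lower bounds when $n\le T^{1/7}$.

*Step 3: the lower bound $\min\{(n/T)^{2/3},T^{-1/2}\}$ for $n>T^{1/7}$.* Fix a step size and put

$$
\gamma_*=\max\{(n^2T)^{-1/3},T^{-1/2}\},\qquad S_*=S(\gamma_*)=\gamma_*T .
$$

Then $\gamma_*\ge n^{-3}$ and $S_*\ge1$, and the desired order is $1/S_*$. Use (11) with $\alpha=c_0/(16S_*)$.

Since $\eta$ is monotone, $[0,T]$ splits into the following intervals, some possibly empty:

- the interval where $\eta_t<\gamma_*$, on which $\int\eta\le S_*$;
- for each $k\ge0$ with $2^k\gamma_*\le\bar\gamma$, the interval where $2^k\gamma_*\le\eta_t<2^{k+1}\gamma_*$, to which we assign the quota $S(2^k\gamma_*)\le2^{-k}S_*$;
- the remaining interval, on which $\eta_t>\bar\gamma$, with quota $1$.

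The quotas sum to at most $3S_*$.

Suppose that $\int\eta$ reaches the quota on none of these intervals. Then $\int_0^T\eta\le4S_*$. Start all agents at $(0,2)$ on a unit path without noise. By (12), $Y(T)\ge2-4\alpha S_*\ge1+c_0/4$.

Otherwise, take the latest interval that reaches its quota. Let $J$ be its terminal part on which $\int\eta$ equals the quota. Then $\int_{\inf J}^T\eta\le4S_*$. Start all agents at $x^*$, use unit weights and no noise outside $J$, and use Lemma 4 on $J$. The agents stay at $x^*$ until $J$ begins, so (12) gives

$$
Y(T)\ge1+\frac{c_0}2-4\alpha S_*=1+\frac{c_0}4 .
$$

In both cases the average error is at least $\frac58\alpha(c_0/4)^2$, which is a constant multiple of $1/S_*$. With Step 2, this proves the lower bound in (8), and that in (7) for $n\le2^{10}\sqrt T$.

*Step 4: large networks.* Let $\Lambda=\log_2(n/\sqrt T)\ge10$ and $b=\lceil8\sqrt{T/\Lambda}\rceil$. Then $b\le4\sqrt T$ and

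$$
b\,2^{3+32T/b^2}\le32\sqrt T\,2^{\Lambda/2}\le n .
$$

Theorem 2 therefore gives

$$
e_o\ge\frac\varepsilon{640}\min\Big\{1,\frac18\sqrt{\Lambda/T}\Big\}.
$$

This completes the lower bound in (7). Taking $\varepsilon=1$ makes all constants absolute. ∎

## V. A Solvable Example

The effect of rectifiers can be computed exactly in a simple case. Take a path with all edges oriented the same way, and let $m=1$, $F=0$, $g_i=1$ and $\eta_t=\gamma$. Write $a(d)$ for the weight in Definition 1.

Equation (6) is then a gradient diffusion with potential $\frac12\sum_e a(d_e)d_e^2$. Under the stationary law of $x^\perp$, the differences $d_e$ are independent, with density proportional to $e^{-a(d)d^2/\gamma^2}$. Thus

$$
\mathbb Ed_e=-\gamma\beta,\qquad \beta=\frac{1-(1+2\varepsilon)^{-1/2}}{\sqrt\pi}.
$$

These means add up along the path, and so

$$
\frac1n\mathbb E\|x^\perp\|^2\ge\frac{\gamma^2\beta^2(n^2-1)}{12}.
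$$

With unit weights the same quantity equals $\gamma^2(n^2-1)/(12n)$, the familiar linear growth for one-dimensional networks [16]. Any fixed $\varepsilon>0$ therefore changes its order from $n\gamma^2$ to $n^2\gamma^2$, although the weights are symmetric at every instant.

## VI. Conclusions

For a common convex objective and state-dependent balanced graphs, we have determined the best worst-case error of algorithm (6) over deterministic non-increasing step sizes, up to constants. Full speedup requires time of order $n^7$, and no choice of network size improves on the order $T^{-4/7}$. In very large networks, a suitable step size keeps the average error at the single-agent order, but no step size does so for every agent.

We have not treated step sizes that react to the states. It also remains open whether a local modification of the algorithm can prevent rectification.

## VII. Appendix

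### A. Proof of Lemma 1

It suffices to treat scalar states. Let $\chi(t)=\Phi(t,s)x$, with sorted entries $\chi_{[1]}\ge\dots\ge\chi_{[n]}$. Define

$$
\Delta_k(t)=\chi_{[k]}(t)-\chi_{[k+1]}(t),\qquad
\ell_k(t)=\sum_{i\le k}\big(\chi_{[i]}(s)-\chi_{[i]}(t)\big).
$$

Doubly stochastic matrices do not increase the sum of the $k$ largest entries. So each $\ell_k$ is nonnegative and non-decreasing, $\ell_0=\ell_n=0$, and

$$
\Delta_k(t)=\Delta_k(s)-2\ell_k(t)+\ell_{k-1}(t)+\ell_{k+1}(t)\ge\Delta_k(s)-2\ell_k(t).
$$

We claim that $\ell_k(s+1)\ge\Delta_k(s)/4$. If not, then $\Delta_k(t)>\Delta_k(s)/2>0$ throughout $[s,s+1]$, so the set $A$ of the $k$ highest agents is constant there. By balance, the total weights entering and leaving $A$ have a common value $w(t)$, and

$$
\dot\ell_k=\sum_{i\in A,\,j\notin A}(a_{ji}\chi_i-a_{ij}\chi_j)\ge w(t)\Delta_k(t).
$$

Assumption 1 gives $\int_s^{s+1}w\ge1$. Hence $\ell_k(s+1)\ge\Delta_k(s)/2$, a contradiction.

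Summation by parts now gives

$$
\|\chi(s)\|^2-\|\chi(s+1)\|^2=\sum_{k<n}\ell_k(s+1)\big(\Delta_k(s)+\Delta_k(s+1)\big)\ge\frac14\sum_{k<n}\Delta_k(s)^2.\tag{14}
$$

The left side is the integral in (3). Since

$$
\|x^\perp\|^2\le\frac n4\Big(\sum_k\Delta_k(s)\Big)^2\le\frac{n^2}4\sum_k\Delta_k(s)^2,
$$

inequality (3) follows.

Next let $\chi$ be a non-uniform probability vector. Put $W=\|\chi^\perp\|^2$ and $M=\max_i\chi_i^\perp$, so that $W=\langle\chi,\chi^\perp\rangle\le M$. The number $k$ of entries of $\chi^\perp$ above $M/2$ is less than both $n$ and $2/M$. The first $k$ gaps sum to at least $M/2$. Therefore

$$
\sum_l\Delta_l^2\ge\frac{M^2}{4k}\ge\frac{W^3}8 .
$$

By (14), one unit of time reduces $W$ by at least $W^3/32$, and so increases $W^{-2}$ by at least $1/16$. Initially $W\le1$. Thus each column of a transition matrix over a time span $r$ has squared norm at most $1/n+4/\sqrt r$.

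The same holds for rows, because reversing time and all edges preserves the hypotheses used above. Splitting $\Phi(t,s)$ at the midpoint and applying the Cauchy–Schwarz inequality proves (4). ∎

### B. Proof of Lemma 2

Normalize $x^*=0$ and $F^*=0$, and write $G_j=\nabla F(x_j)$. On $[0,\tau]$, define $p$ and $z$ by $p(0)=x(0)$, $z(0)=0$ and

$$
dp_j=-[Lp]_j\,dt-\gamma(G_j\,dt+g_j\,dB_j),\qquad \dot z=-Lz+p/\tau .
$$

The difference $x-z-(1-t/\tau)p$ solves $\dot\chi=-L\chi$ and starts at zero. Hence $x=z+(1-t/\tau)p$. In particular $z(\tau)=x(\tau)$, and monotonicity of $\nabla F$ gives

$$
\langle\nabla F(z_j),p_j\rangle\le\langle G_j,p_j\rangle.\tag{15}
$$

*Proof of (9) and of the last assertion.* The quantity $U_j=F(z_j)+\|p_j\|^2/(2\gamma\tau)$ is a convex function of $(z_j,p_j)$. By Itô's formula and (15),

$$
dU_j\le\Big(-[LU]_j+\frac\gamma{2\tau}\Big)dt-\frac1\tau\langle p_j,g_j\rangle\,dB_j,\tag{16}
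$$

where the inequality refers to the drift. The quadratic variation of $U_j$ grows at rate at most $2\gamma U_j/\tau$. Also $U_j(0)\le1/(2\gamma\tau)$ and $U_j(\tau)\ge\mathcal E_j$.

Let $\lambda(t)=\tau/(\gamma(\tau+t))$, so that $\dot\lambda+\gamma\lambda^2/\tau=0$. By (2) and (16), the drift of $\sum_j e^{\lambda U_j}$ is at most

$$
\sum_j e^{\lambda U_j}\Big(\dot\lambda U_j+\frac{\gamma\lambda^2}\tau U_j+\frac{\gamma\lambda}{2\tau}\Big)=\frac1{2(\tau+t)}\sum_j e^{\lambda U_j}.
$$

So $(\tau+t)^{-1/2}\sum_j e^{\lambda U_j}$ is a nonnegative local supermartingale, and hence a supermartingale. Comparing times $0$ and $\tau$ proves (9).

If the weights are deterministic, so is $\pi_j(t)=[\Phi(T,t)]_{ij}$, and $\dot\pi=L^{\mathsf T}\pi$. Then convexity and (16) give

$$
e_i\le\mathbb E\langle\pi(\tau),U(\tau)\rangle\le\frac1{2\gamma\tau}+\frac\gamma2 .
$$

*Proof of (10).* Put $Q(t)=\frac1n\int_0^t\mathbb E\langle G,p\rangle\,ds$ and $Q_*=\max_{[0,\tau]}Q$. By (2) and (15),

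$$
0\le\frac1n\sum_j\mathbb EF(z_j(t))\le\frac{Q(t)}\tau.\tag{17}
$$

It therefore suffices to bound $Q_*/\tau$. Smoothness and convexity give

$$
\|G_j\|^2\le6F(x_j)\le6F(z_j)+6(1-t/\tau)\langle G_j,p_j\rangle .
$$

Using (17) and integrating by parts,

$$
\frac1n\int_0^\tau\mathbb E\|G\|^2dt\le\frac{12}\tau\int_0^\tau Q\,dt\le12Q_*.\tag{18}
$$

We next bound $p^\perp$. Extend $p$ beyond $\tau$ by $\dot p=-Lp$. Itô's formula for $\|p\|^2$ and the inequality $Q(\tau)\ge0$ give

$$
\mathbb E\int_0^{\tau+1}\mathcal D_t(p)\,dt\le n(1+\gamma^2\tau).
$$

Fix $s\le\tau$. The process $w(t)=p(t)-\Phi(t,s)p(s)$, for $t\ge s$, is adapted and starts at zero. It solves the same linear equation as $p$, with the same forcing. Since $\|G\|^2\le9n$,

$$
\mathbb E\|w(t)\|^2+\mathbb E\int_s^t\mathcal D_r(w)\,dr\le\int_s^t\big(\mathbb E\|w\|^2+10n\gamma^2\big)dr .
$$

By Gronwall's inequality, the left side is at most $18n\gamma^2$ at $t=s+1$. Apply (3) to $p(s)$, use $\mathcal D_t(p-w)\le2\mathcal D_t(p)+2\mathcal D_t(w)$, and integrate over $s$. The result is

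$$
\frac1n\int_0^\tau\mathbb E\|p^\perp\|^2ds\le P:=2n^2(1+19\gamma^2\tau).\tag{19}
$$

By balance, the graph does not affect $\bar p$. Itô's formula for $\|\bar p\|^2$ and independence of the Brownian motions give, for $t\le\tau$,

$$
\int_0^t\mathbb E\langle\bar G,\bar p\rangle\,ds\le\frac1{2\gamma}+\frac{\gamma\tau}{2n}.
$$

Now $\frac1n\langle G,p\rangle=\langle\bar G,\bar p\rangle+\frac1n\langle G,p^\perp\rangle$. By (18) and (19),

$$
Q_*\le\frac1{2\gamma}+\frac{\gamma\tau}{2n}+\sqrt{12Q_*P}\le\frac1{2\gamma}+\frac{\gamma\tau}{2n}+\frac{Q_*}2+6P .
$$

Solving for $Q_*$ and using (17) at $t=\tau$ proves (10). ∎

### C. Proof of Lemma 3

Let $t_0<t_1$ be the endpoints of $J$, and let $\kappa=1/400$. Fix $t\in J$ and put

$$
s=\max\{t_0,t-\kappa\},\qquad \sigma^2=\int_s^t\eta_r^2\,dr,\qquad \xi_j=\int_s^t\eta_r\,dB_j .
$$

Then $\int_s^t\eta_r\,dr\le\sigma/20$.

Let $\hat u$ solve $\dot{\hat u}=R(r,\hat u)$ with $\hat u(s)=u(s)$. Its whole trajectory is $\mathcal F_s$-measurable. For $w=u-\hat u$, the function $A(r)=\max_j\mathbb E|w_j(r)|$ satisfies

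$$
A(r)\le1.05\,\sigma+18\int_s^rA,\qquad s\le r\le t .
$$

Gronwall's inequality gives $A\le2\sigma$, and therefore

$$
\mathbb E|w_j(t)+\xi_j|\le\sigma/20+36\kappa\sigma=0.14\,\sigma .
$$

For an edge $e=\{j,k\}$, the variable $\xi_j-\xi_k$ is a centered Gaussian of variance $2\sigma^2$, independent of $\mathcal F_s$. Adding a constant to it cannot decrease its mean absolute value. Hence

$$
\mathbb E|d_e(t)|\ge\frac{2\sigma}{\sqrt\pi}-0.28\,\sigma\ge\frac\sigma2\ge10\int_s^t\eta_r\,dr .
$$

Integrate over $t$. Since $\eta$ is non-increasing and $t_1-t_0\ge1$,

$$
\int_J\min_e\mathbb E|d_e|\,dt\ge10\kappa\int_{t_0}^{t_1-\kappa}\eta\ge10\kappa(1-\kappa)\int_J\eta\ge\frac1{50}\int_J\eta .\qquad∎
$$

### D. Proof of Lemma 4

*Construction.* In case (b), use unit weights and $g_j=(\sqrt{\bar\gamma/\eta_t},0)$.

In case (a), use $g_j=(1,0)$. Put $\nu=\max\{n^{-2},\gamma\}$, so that $S:=S(\gamma)=\nu/\gamma^2$. Define

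$$
k=\lceil n\sqrt\gamma\rceil\in\{1,\dots,n-1\},\qquad h_j=\cos\frac{\pi k(j-1/2)}n .
$$

Then $L_0h=\mu h$ with $\mu=4\sin^2(\pi k/(2n))\in[4\nu,40\nu]$. Moreover, $\sum_j(h_{j+1}-h_j)^2=\mu n/2$ and $|h_{j+1}-h_j|\le\sqrt\mu$. Therefore

$$
\sum_j|h_{j+1}-h_j|\ge n\sqrt\mu/2\ge n\sqrt\nu.\tag{20}
$$

Make each edge a rectifier pointing toward the larger value of $h$.

A solution exists despite the discontinuous weights. First solve the equation for $u$ without its gradient term; its drift is Lipschitz. Then solve the equation for $y$ on each sample path; it is measurable in time and Lipschitz in $y$. Finally restore the bounded term $\partial_uF$ by Girsanov's theorem.

*A moment bound.* We claim that throughout $J$,

$$
\frac1n\sum_j\mathbb E\|x_j-x^*\|^2\le4.\tag{21}
$$

By (2), convexity and Itô's formula, the left side is at most $\int_J\eta_t^2\|g_1\|^2dt$. This is at most $2$ in case (b), and also in case (a) when $\gamma\ge n^{-2}$.

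It remains to treat case (a) with $n^{-3}\le\gamma<n^{-2}$. Let $D=\frac1n\mathbb E\|x^\perp\|^2$. The weights are at least one, the unit path has spectral gap at least $4/n^2$, and $\nabla F$ is monotone. Hence $\dot D\le-8D/n^2+4\gamma^2$, which gives

$$
D\le n^2\gamma^2/2\le1/2 .
$$

Convexity and smoothness give

$$
\langle\nabla F(x_j),\bar x-x^*\rangle\ge F(\bar x)-F^*-\tfrac32\|x_j-\bar x\|^2 .
$$

Consequently,

$$
\mathbb E\|\bar x-x^*\|^2\le\int_J\Big(3\eta_tD+\frac{\eta_t^2}n\Big)dt\le\frac32+\frac2{n^3\gamma}\le\frac72 .
$$

This proves (21). Since $u_j=v_j\|x_j\|$ and $\|x^*\|=1$, the Cauchy–Schwarz inequality yields

$$
\frac1n\sum_j\mathbb E|u_j|\le3V\le3.\tag{22}
$$

*Case (a).* Let $q=\frac1n\langle h,\mathbb Eu\rangle$. It starts at zero and satisfies $|q|\le3V\le3$. By (5) and (20),

$$
\dot q\ge\varepsilon\sqrt\nu\,\min_e\mathbb E|d_e|-(6\mu+\eta_t)V\ge\varepsilon\sqrt\nu\,\min_e\mathbb E|d_e|-242\,\nu V .
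$$

The length of $J$ is at least $S/(2\gamma)\ge1$, so Lemma 3 applies. Integrating and using $\eta_t\ge\gamma$,

$$
\frac{\varepsilon\sqrt\nu\,S}{50}\le3+\frac{242\,\nu}\gamma\int_J\eta_tV\,dt .
$$

Since $\sqrt\nu\,S\ge\gamma^{-1/2}\ge300/\varepsilon$, the term $3$ is at most half the left side. Using $\gamma/\sqrt\nu=S^{-1/2}$, we obtain $\int_J\eta_tV\,dt\ge\varepsilon\sqrt S/24200$. By the Cauchy–Schwarz inequality,

$$
\int_J\eta_tV^2dt\ge(\varepsilon/24200)^2 .
$$

*Case (b).* Change time to $s=\bar\gamma^{-1}\int_{\inf J}^t\eta_r\,dr\in[0,1/\bar\gamma]$. In this clock, $u$ has constant step size $\bar\gamma$, unit noise intensity, and deterministic edge weights $\bar\gamma/\eta_t\le1$. Lemma 3 gives $\int\min_e\mathbb E|d_e|\,ds\ge1/50$.

On the other hand, (22) gives

$$
\min_e\mathbb E|d_e|\le\frac2{n-1}\sum_j\mathbb E|u_j|\le12V .
$$

Thus $\int_J\eta_tV\,dt\ge\bar\gamma/600$. Since $\int_J\eta_t\,dt=1$, it follows that $\int_J\eta_tV^2dt\ge(\bar\gamma/600)^2$.

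Take $c_0$ to be the smaller of the two constants. ∎
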